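# ADAPTIVE AUDITING OF A BIASED LLM JUDGE: OPTIMAL REGRET WITH UNKNOWN BIAS AND UNKNOWN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner in a $d$-dimensional linear contextual bandit sees a biased proxy reward in each of $T$ rounds and may audit the clean reward $B$ times. The best known regret is $\widetilde O(dT/\sqrt B)$, or $\widetilde O(d\sqrt T+(\tau d+\sqrt d)T/\sqrt B)$ if the sub-Gaussian scale $\tau$ of the proxy–clean difference is known. We introduce Duel-Validated Calibration (DVC). Once $B$ exceeds $d$ by a polylogarithmic factor, its expected regret is

$$\widetilde O\Big(d\sqrt T+T\min\Big\{\zeta,\ \min_{1\le k\le d}\Big(\beta_k+\frac{\sigma k}{\sqrt B}\Big)+\frac1B\Big\}\Big).$$

Here $\zeta$ bounds the variation of the bias across actions, $\beta_k$ is the norm of the bias outside the first $k$ coordinates, and $\sigma\le\tau$ bounds the standard deviation of the difference. DVC is given none of these quantities. In particular, it has $\widetilde O(d\sqrt T)$ regret under an unbiased judge while remaining minimax optimal under arbitrary bias, which is impossible with uniform auditing. We prove lower bounds that match up to logarithmic factors for every bias profile. The term $T/B$ is unavoidable when the noise level is unknown and disappears when it is known.

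## 1 INTRODUCTION

An LLM judge can score every decision of an online system, but its scores may be biased. Reliable labels expose the bias and are scarce. Anonymous (2027) modeled this situation as a linear contextual bandit with a free proxy reward and $B$ audits. Their main theorem gives $\widetilde O(dT/\sqrt B)$ clean regret for PACE-U, an algorithm that audits uniformly.

Clean labels alone already give that rate (Efroni et al., 2021), so it shows no benefit from the judge. The noise-sensitive refinement in the same paper keeps a term $\sqrt d\,T/\sqrt B$ even for a perfect judge. That paper also proves that a minimax-optimal learner with uniform audits cannot profit from an unbiased judge, and it leaves adaptive auditing open.

We determine what adaptive auditing achieves. The starting observation is that, after a screening step, all $B$ audits together cost only $\widetilde O(d\sqrt B)$ regret, whichever surviving actions they are spent on. This is within the cost of learning the proxy. The learner can therefore fit several bias models, each on its own audit design, and use further audits to test the models against each other.

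The paper makes three contributions.

- **Upper bound.** One algorithm adapts to the size, dimension and sparsity of the bias and to the noise in the paired difference. It retains the $\widetilde O(dT/\sqrt B)$ guarantee.
- **Minimax rates.** We prove matching lower bounds for every bias profile and sparsity level. For unrestricted bias, the rate is $d\sqrt T+\tau dT/\sqrt B$.
- **Price of adaptation.** The $T/\sqrt B$ robustness–adaptation trade-off does not extend to adaptive auditing. A smaller trade-off, of order $T/B$, holds for every learner, and DVC attains it.

## 2 RELATED WORKS

**Proxy Feedback with Audits.** The closest work is Anonymous (2027), whose model we use. Lee & Kosorok (2026) study finite policy classes with a surrogate and a label budget, and their general bound scales as $T/\sqrt B$ regardless of surrogate quality. They use a rare event to prove an $\Omega(T/B)$ bound for learners that decide on an audit before seeing the surrogate. Our $T/B$ bound also uses a rare event, but it concerns adaptation and covers all learners. Related settings include correlated measurements for finitely many arms (Mirza et al., 2026), best-arm identification (Ao et al., 2026), evaluator trust (Ghasemi & Crowley, 2026) and verification of corrupted rewards (Rangi et al., 2022). Bastani (2021) exploits sparse proxy bias in offline regression.

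**Budgeted Queries and Model Selection.** Querying when a confidence width exceeds a threshold comes from selective sampling (Cesa-Bianchi et al., 2009) and confidence-budget matching (Efroni et al., 2021). The latter work also proves an $\Omega(dT/\sqrt B)$ lower bound without a proxy. Zhao et al. (2023) adapt to unknown variance when every reward is observed. Adapting to an unknown dimension is costly in ordinary linear bandits (Zhu & Nowak, 2022). Our result is consistent with this, since we adapt only the budget-dependent term.

**Techniques.** Our anisotropic regularizer follows Valko et al. (2014) and Jun et al. (2019). We select a model by the testing rule of Birgé (2006). Zhu et al. (2022) use selection followed by validation in pure exploration. Our test combines a betting statistic (Waudby-Smith & Ramdas, 2024) with an influence function in the style of Catoni (2012).

## 3 PROBLEM FORMULATION

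Let $2\le d\le T$ and $1\le B\le T$. In round $t$ the learner sees a finite nonempty action set with features $\phi_t(a)\in\mathbb R^d$ of norm at most one. The set and the features may depend on the past. The learner plays $A_t$, and we write $\phi_t=\phi_t(A_t)$. The clean and proxy rewards are

$$R_t^c=\phi_t^\top\theta_c+\xi_t^c,\qquad R_t^p=\phi_t^\top\theta_p+\xi_t^p.$$

The learner always sees $R^p_t$. It sees $R^c_t$ only in audited rounds, of which there may be at most $B$. Put

$$\theta_b=\theta_p-\theta_c,\quad b_t(a)=\phi_t(a)^\top\theta_b,\quad \xi_t=\xi_t^p-\xi_t^c,\quad D_t=R_t^p-R_t^c=b_t(A_t)+\xi_t.$$

We use the normalization of Anonymous (2027, Appendix D.1). The three parameters have norm at most one, and all mean rewards lie in $[0,1]$. Let $\mathcal G_t$ be the history up to and including the choice of $A_t$. Given $\mathcal G_t$, the noises $\xi^c_t,\xi^p_t$ are centered and 1-sub-Gaussian, with arbitrary dependence. The clean regret is

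$$\mathrm{Reg}_c(T)=\sum_{t=1}^T\Big(\max_a\phi_t(a)^\top\theta_c-\phi_t^\top\theta_c\Big).$$

The following constants describe the judge and are unknown to the learner.

- **Noise.** Given $\mathcal G_t$, $\xi_t$ is $\tau$-sub-Gaussian and has variance at most $\sigma^2$, where $\sigma\le\tau\le2$.
- **Variation of the bias.** Almost surely, $\max_ab_t(a)-\min_ab_t(a)\le2\zeta$ for all $t$.
- **Bias profile.** For $0\le k\le d$, let $\beta_k=(\sum_{i>k}\theta_{b,i}^2)^{1/2}$. Thus $\beta_d=0$, and we may take $\zeta\le\beta_0$.

Coordinates refer to any orthonormal basis fixed in advance, so suspected directions such as response length can be listed first.

The gap between $\sigma$ and $\tau$ can be large. If binary rewards disagree with small probability $\pi$, then $\sigma^2\le\pi$, whereas $\tau^2$ is of order $1/\log(1/\pi)$.

## 4 METHOD

DVC takes $T$, $B$ and $\delta\in(0,1)$ as input and sets

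$$L=10\log\frac{4T}{\delta},\qquad J=1+\lceil\log_2d\rceil,\qquad \alpha=2\sqrt{dL},\qquad n=\Big\lfloor\frac{B}{9J^2L}\Big\rfloor.$$

Let $K=\min\{d,\lfloor B/(54L)\rfloor\}$ if $n\ge240L$, and $K=0$ otherwise. Throughout, $C$ and $c$ denote positive universal constants. Since $J^2\le4d$, we have $K=d$ whenever $B\ge CdL^2$.

### 4.1 ESTIMATOR CONSTRUCTION

**Reward estimates.** Let $\widehat\theta^p_t$ be the ridge estimate from all earlier proxy rewards. Let $\widehat\theta^c_t$ be the ridge estimate from the clean rewards of earlier screening rounds (Section 4.3). Both use regularizer $I_d$. With $V^p_t,V^c_t$ their regularized design matrices, put $u^j_t(a)=\|\phi_t(a)\|_{(V^j_t)^{-1}}$. The *candidate set* is

$$\mathcal S_t=\Big\{a:\ \phi_t(a)^\top\widehat\theta^c_t+\alpha u^c_t(a)\ge\max_{a'}\big(\phi_t(a')^\top\widehat\theta^c_t-\alpha u^c_t(a')\big)\Big\}.$$

**Calibrators.** Let $\mathcal K$ consist of $K$ and the powers of two $1,2,4,\dots$ below $K$, with $\mathcal K=\emptyset$ if $K=0$. Each $k\in\mathcal K$ has its own audit design. Let $\mathcal T_{k,t}$ be the rounds before $t$ assigned to that design, and define

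$$h_k=\min\Big\{1,\frac{18JkL}{B}\Big\},\qquad \Lambda_k=\mathrm{diag}\big(T^{-2}I_k,\ 4h_k^{-1}I_{d-k}\big),$$

$$V_{k,t}=\Lambda_k+\sum_{r\in\mathcal T_{k,t}}\phi_r\phi_r^\top,\qquad F_{k,t}(\theta)=\|\theta\|_{\Lambda_k}^2+\sum_{r\in\mathcal T_{k,t}}(D_r-\phi_r^\top\theta)^2.$$

The *ridge calibrator* of order $k\in\mathcal K$ minimizes $F_{k,t}$. If $K=d$, we also use the *sparse calibrator* of order $k\in\mathcal K$, which minimizes $F_{d,t}$ over $k$-sparse vectors.

A calibrator $\widehat\theta$ predicts $b_t(a)$ by $\phi_t(a)^\top\widehat\theta$, clipped to $[-1,1]$. List these predictors in a fixed order as $f_{1,t},\dots,f_{m,t}$, where $m\le2J$, and add $f_{0,t}\equiv0$.

### 4.2 DUELS BETWEEN PREDICTORS

Only differences between actions affect decisions. We therefore compare predictors in the seminorm

$$[g]_t=\tfrac12\Big(\max_{a\in\mathcal S_t}g(a)-\min_{a\in\mathcal S_t}g(a)\Big).$$

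There is one *duel* $(i,j,\eta)$ for each pair $0\le i<j\le m$ and each scale $\eta\in\{2^{-l}:0\le l\le\lceil\log_2T\rceil\}$. A duel is open until it has collected $n$ scores $Y_t$.

Let $\chi$ be the odd function with $\chi'(x)=\min\{1,(3/2-2|x|)_+\}$. It is 1-Lipschitz, bounded by $1/2$ in absolute value, and equal to the identity on $[-1/4,1/4]$. Its derivative is 2-Lipschitz. When the duel closes, $j$ wins if

$$\eta\ge\eta_0:=\frac{128L^{3/2}}{n}\qquad\text{and}\qquad W:=\prod_t\big(1+\chi(\lambda Y_t)\big)\ge e^{4L},\qquad\text{where }\lambda=\frac{8L}{n\eta}.\tag{1}$$

Otherwise $i$ wins. Let $\ell_{j,t}$ be the largest scale of a duel that $j$ lost before round $t$, or zero if there is none.

### 4.3 ACTION AND AUDIT SELECTION

In round $t$, DVC executes the first rule that applies. Ties are broken in a fixed order.

1. **Screen.** If $\max_{a\in\mathcal S_t}u^c_t(a)^2>6dL/B$, play a maximizer and audit it.
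2. **Calibrate.** If $\|\phi_t(a)\|^2_{V_{k,t}^{-1}}>h_k$ for some $a\in\mathcal S_t$ and $k\in\mathcal K$, play $a$, audit it, and assign the round to design $k$.
3. **Duel.** If an open duel $(i,j,\eta)$ has $w_t:=[f_{j,t}-f_{i,t}]_t\in(\eta,2\eta]$, let $a^+$ and $a^-$ maximize and minimize $f_{j,t}-f_{i,t}$ on $\mathcal S_t$. Draw a fair sign $\varepsilon_t$, play $a^{\varepsilon_t}$ and audit it. Give this duel the score $Y_t=w_t+\varepsilon_t(D_t-f_{j,t}(A_t))$.
4. **Exploit.** Let $\hat\jmath$ minimize $\ell_{j,t}$. Without auditing, play the action in $\mathcal S_t$ that maximizes $\phi_t(a)^\top\widehat\theta^p_t+\alpha u^p_t(a)-f_{\hat\jmath,t}(a)$.

Everything except the sparse calibrators runs in polynomial time. Omitting them removes only the sparsity guarantee below.

## 5 FUNDAMENTAL LIMITS AND THEORETICAL ANALYSIS

With the convention $\min\emptyset=\infty$, define

$$\Gamma(\omega)=\min_{1\le k\le K}\Big\{\beta_k+JL\,\frac{\omega k}{\sqrt B}\Big\},\qquad \kappa=\frac{J^2L^{5/2}}{B}.$$

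**Theorem 1 (Clean-Regret Guarantee for DVC).** *DVC never makes more than $B$ audits, and it has the following guarantees.*

*(i) With probability at least $1-\delta$, we have $\mathrm{Reg}_c(T)\le23\,dLT/\sqrt B$ and*

$$\mathrm{Reg}_c(T)\le CdL\sqrt T+CT\min\{\zeta,\ \Gamma(\tau)+\kappa\}.\tag{2}$$

*If $K=d$ and $\theta_b$ is $s$-sparse with $1\le s\le d$, then (2) also holds with $JL\tau\sqrt{sd/B}$ in place of $\Gamma(\tau)$.*

*(ii) For $\delta=1/T$,*

$$\mathbb E[\mathrm{Reg}_c(T)]\le CdL\sqrt T+CT\min\{\zeta,\ \Gamma(\sigma)+\kappa\}.$$

*(iii) If $\sigma$ is known and (1) uses $\eta_0=8\sigma\sqrt{L/n}$, then (i) and (ii) hold with $\kappa$ replaced by zero.*

The proof is in Appendix A. The next theorem, proved in Appendix B, shows that each term is needed. Parts (i)–(iii) allow the audit decision to depend on the current proxy reward.

**Theorem 2 (Limits of Adaptive Auditing).** *Fix $\tau\in[0,1]$ and any learner that makes at most $B$ audits.*

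*(i) **(Every bias profile.)** Let $1\ge\bar\beta_0\ge\dots\ge\bar\beta_d=0$. Some instance with $\tau$-sub-Gaussian difference noise and $\beta_k\le\bar\beta_k$ for all $k$ has*

$$\mathbb E[\mathrm{Reg}_c(T)]\ge c\min\{T,d\sqrt T\}+cT\min_{0\le k\le\min\{d,4B\}}\Big\{\bar\beta_k+\frac{\tau k}{\sqrt B}\Big\}.\tag{3}$$

*(ii) **(Sparse bias.)** For $1\le s<d$, some instance with $\tau$-sub-Gaussian difference noise and $s$-sparse bias has expected regret at least $c\min\{T,\ d\sqrt T+\tau T\sqrt{sd/B}\}$.*

*(iii) **(Price of adaptation.)** For $0<\Delta\le1/(8B)$, there are instances $\nu_0,\nu_1$ with rewards in $[0,1]$ such that $\nu_0$ has $\theta_b=0$, $\nu_1$ has $\xi_t\equiv0$ and $\theta_b=-2\Delta e_1$, and*

$$\mathbb E_{\nu_0}[\mathrm{Reg}_c(T)]+\mathbb E_{\nu_1}[\mathrm{Reg}_c(T)]\ge\Delta T/2.$$

*(iv) **(Uniform auditing.)** If each round is audited with probability at most $B/T$, some instance with $\xi_t\equiv0$ has expected regret at least $\frac1{12}\min\{T,\lfloor(d-1)T/(4B)\rfloor\}$.*

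When $K=d$, Theorem 1(iii) with $\sigma=\tau$ and $\zeta\le\beta_0$ matches parts (i) and (ii) up to logarithmic factors. For smaller budgets, it matches (3) after $B$ is enlarged by a polylogarithmic factor. Taking $\bar\beta_k=1$ for all $k<d$ gives the rate for unrestricted bias.

**Corollary 1.** *For $\tau\in[0,1]$ and $B\ge Cd\log^2T$, the minimax regret over all instances with $\tau$-sub-Gaussian difference noise is $\widetilde\Theta(\min\{T,\ d\sqrt T+\tau dT/\sqrt B\})$.*

Without $\kappa$, bound (2) would give $\widetilde O(d\sqrt T)$ on both instances of Theorem 2(iii). For $\Delta=1/(8B)$, their regrets sum to at least $T/(16B)$. Hence the term $T\kappa$ is optimal up to logarithmic factors when the noise level is unknown.

**Comparison with PACE-U.** The table omits logarithmic factors and the common term $d\sqrt T$, and assumes $K=d$. The middle column lists results of Anonymous (2027). The last column is achieved by a single algorithm that is not told which row applies.

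| Judge | Previous bound | DVC |
|---|---|---|
| Arbitrary bias | $dT/\sqrt B$, or $(\tau d+\sqrt d)T/\sqrt B$ for known $\tau$ | $\sigma dT/\sqrt B+T/B$ |
| Unbiased, or bias equal across actions | as for arbitrary bias | $0$ |
| Bias in the first $k$ coordinates | $T/\sqrt B$ for known $k=1$, with a constant margin | $\sigma kT/\sqrt B+T/B$ |
| $s$-sparse bias | as for arbitrary bias | $\tau\sqrt{sd}\,T/\sqrt B+T/B$ |

For known $\tau$, their sufficient budget for $\widetilde O(d\sqrt T)$ regret is of order $T/d+\tau^2T$. Corollary 1 lowers it to $\widetilde O(d+\tau^2T)$. By Theorem 2(iv), uniform auditing cannot achieve this.

**Comparison with the robustness–adaptation trade-off.** Take $d=2$ and $B=\sqrt T$. By Theorem 2(ii) of Anonymous (2027), a uniformly auditing learner with worst-case regret $\widetilde O(T^{3/4})$ has regret $\widetilde\Omega(T^{3/4})$ under some unbiased judge. DVC has the same worst-case rate and has regret $\widetilde O(\sqrt T)$ under every unbiased judge.

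## 6 CONCLUSION

With adaptive audits, the cost of scarce labels depends on the complexity of the judge's bias and on the noise in the paired difference. Adapting to both costs an additional term of order $T/B$. We have not optimized the logarithmic factors or tested DVC empirically. Two questions remain: whether the sparse rate is attainable in polynomial time, and whether the fixed difference $R^p_t-R^c_t$ can be replaced by a learned control variate.

## A PROOF OF THEOREM 1

### A.1 NOTATION AND PROOF OBJECTIVE

For $j\ge1$, let $\gamma_j$ be the maximum of $|f_{j,t}(a)-b_t(a)|$ over all duel and exploitation rounds $t$ and all $a\in\mathcal S_t$. Set $\gamma_j=0$ if there are no such rounds, and put $\gamma_0=\zeta$. In these rounds, $[f_{j,t}-b_t]_t\le\gamma_j$ for every $j\ge0$.

We will show that, with probability at least $1-\delta$,

$$\mathrm{Reg}_c(T)\le30dL\sqrt T+2T\min\Big\{9\zeta,\ 17\min_{j\ge1}\gamma_j+28\sigma\sqrt{L/n}+2\eta_0\Big\}.\tag{4}$$

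If $K=0$, there are no calibrators or duels, and the second entry of the minimum is read as $\infty$. Note that $L\ge20$, and that the rule used in round $t$ is determined before that round's coin and noise.

### A.2 AUXILIARY BOUNDS

**Lemma 1 (Self-Normalized Bounds).** *Let $z_t$ be bounded $\mathcal G_t$-measurable vectors, and let $\xi'_t$ be $\mathcal G_{t+1}$-measurable and centered given $\mathcal G_t$. For a fixed $V_1\succ0$, put $V_t=V_1+\sum_{r<t}z_rz_r^\top$ and $Z_t=\sum_{r<t}z_r\xi'_r$. Suppose $\log(\det V_{T+1}/\det V_1)\le G$ almost surely, and let $Z^*=\max_t\|Z_t\|_{V_t^{-1}}$.*

*(a) If $\xi'_t$ is conditionally $\omega$-sub-Gaussian, then $\Pr(Z^*>\omega\sqrt{G+2x})\le e^{-x}$ for $x>0$.*

*(b) If its conditional variance is at most $\omega^2$, then $\mathbb EZ^*\le2\omega\sqrt G$.*

*Proof.* Part (a) follows directly from Theorem 1 of Abbasi-Yadkori et al. (2011). For (b), we expand the square as in Dani et al. (2008). Since $V_{t+1}$ is $\mathcal G_t$-measurable and $V_{t+1}\succeq V_t$,

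$$\mathbb E\big[\|Z_{t+1}\|^2_{V_{t+1}^{-1}}\mid\mathcal G_t\big]\le\|Z_t\|^2_{V_t^{-1}}+\omega^2\|z_t\|^2_{V_{t+1}^{-1}}.$$

Moreover, $\|z_t\|^2_{V_{t+1}^{-1}}=1-\det V_t/\det V_{t+1}\le\log(\det V_{t+1}/\det V_t)$. Hence

$$\|Z_t\|^2_{V_t^{-1}}+\omega^2\big(G-\log(\det V_t/\det V_1)\big)$$

is a nonnegative supermartingale starting at $\omega^2G$. Ville's inequality gives $\Pr(Z^*\ge y)\le\min\{1,\omega^2G/y^2\}$. Integrating over $y>0$ proves (b). □

**Lemma 2 (Size of a Design).** *Design $k$ receives at most $3kL/h_k$ rounds, and $\log(\det V_{k,T+1}/\det\Lambda_k)\le2kL$.*

*Proof.* Suppose it receives $N$ rounds. Each multiplies the determinant by more than $1+h_k\ge2^{h_k}$. By Hadamard's inequality, the determinant is at most the product of the diagonal entries. Therefore

$$Nh_k\log2\le\log\frac{\det V_{k,T+1}}{\det\Lambda_k}\le k\log(1+T^3)+\frac{h_k}4\sum_{r\in\mathcal T_{k,T+1}}\sum_{i>k}\phi_{r,i}^2\le kL+\frac{Nh_k}4.$$

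Since $\log2-1/4>1/3$, we get $Nh_k\le3kL$, and both claims follow. □

**Lemma 3 (Calibration Error).** *If $j$ is the ridge calibrator of order $k$, then with probability at least $1-e^{-L}$,*

$$\gamma_j\le2\beta_k+12\tau kL\sqrt{J/B}+1/T.$$

*The same expression with $\sigma$ in place of $\tau$ bounds $\mathbb E\gamma_j$. If $j$ is the sparse calibrator of order $k$ and $\theta_b$ is $k$-sparse, then $\gamma_j\le21\tau L\sqrt{Jkd/B}+2/T$ with probability at least $1-e^{-L}$.*

*Proof.* In a duel or exploitation round, rule 2 does not apply, so every candidate satisfies $\|\phi_t(a)\|_{V_{k,t}^{-1}}\le\sqrt{h_k}$ for every $k\in\mathcal K$. Clipping cannot increase the error, because $|b_t(a)|\le1$.

For the ridge calibrator, write $V=V_{k,t}$ and $Z=\sum_{r\in\mathcal T_{k,t}}\phi_r\xi_r$. Then $\widehat\theta-\theta_b=V^{-1}(Z-\Lambda_k\theta_b)$, and

$$\|\Lambda_k\theta_b\|_{V^{-1}}\le\|\theta_b\|_{\Lambda_k}\le1/T+2\beta_k/\sqrt{h_k}.$$

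Cauchy–Schwarz gives $\gamma_j\le\sqrt{h_k}\,Z^*+2\beta_k+1/T$. Apply Lemma 1 with $(z_t,\xi'_t)=(\phi_t,\xi_t)$ on the rounds of design $k$ and zero otherwise, taking $G=2kL$ and $x=L$. Since $h_k\le18JkL/B$, both ridge claims follow.

For the sparse calibrator, take $V$ and $Z$ from design $d$, and let $\vartheta=\widehat\theta-\theta_b$. The inequality $F_{d,t}(\widehat\theta)\le F_{d,t}(\theta_b)$ reads

$$\|\vartheta\|_V^2\le2\vartheta^\top(Z-\Lambda_d\theta_b).$$

The vector $\vartheta$ is supported on a set $I$ of size $\min\{2k,d\}$, so $\|\vartheta\|_V\le2\|Z_I\|_{(V_{II})^{-1}}+2/T$. There are at most $d^{2k}\le e^{kL}$ such sets. Apply Lemma 1(a) to each of them, with $G=2kL$ and $x=(k+1)L$. With probability at least $1-e^{-L}$, we get $\|Z_I\|_{(V_{II})^{-1}}\le\tau\sqrt{6kL}$ for all $I$ and $t$. Multiplying the bound on $\|\vartheta\|_V$ by $\sqrt{h_d}$ finishes the proof. □

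**Lemma 4 (Accurate Predictors Lose Only Small Duels).** *Use either choice of $\eta_0$. For each duel $(i,j,\eta)$, both of the following hold with probability at least $1-2e^{-L}$.*

*(a) If $i$ loses, then $\eta\le4\gamma_i$.*

*(b) If $j$ loses, then $\eta\le\max\{8\gamma_j,\ 14\sigma\sqrt{L/n},\ \eta_0\}$.*

*Proof.* Sums and products run over the rounds of this duel. Let $\mathcal G_t^-$ be the history just before the coin is drawn. Write

$$Y_t=y_t+\varepsilon_t\xi_t,\qquad y_t=w_t+\varepsilon_t(b_t-f_{j,t})(A_t).$$

Then $|y_t|\le4$ and $|y_t-w_t|\le\gamma_j$. Checking both values of the coin shows that $y_t=\bar y_t+\varepsilon_to_t$, where

$$\bar y_t=\tfrac12\big((b_t-f_{i,t})(a^+)-(b_t-f_{i,t})(a^-)\big),\qquad o_t=\tfrac12\big((b_t-f_{j,t})(a^+)+(b_t-f_{j,t})(a^-)\big).$$

Both quantities are $\mathcal G_t^-$-measurable, and $|\bar y_t|\le\gamma_i$. Since $\chi'$ is 2-Lipschitz, Taylor's theorem gives

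$$\big|\mathbb E[\chi(\lambda Y_t)\mid\mathcal G_t]-\chi(\lambda y_t)\big|\le\lambda^2\sigma^2.\tag{5}$$

*Part (a).* We may assume $\eta\ge\eta_0$, since otherwise $i$ cannot lose. We claim that

$$\mathbb E[\chi(\lambda Y_t)\mid\mathcal G_t^-]\le\lambda|\bar y_t|+L/n.\tag{6}$$

Suppose first that $\eta_0=128L^{3/2}/n$. Then $\lambda\le1/(16\sqrt L)$, so

$$\chi(\lambda Y_t)\le\lambda Y_t+\lambda|Y_t|\,\mathbf 1\{|Y_t|>4\sqrt L\}.$$

Given $\mathcal G_t^-$, the score $Y_t$ has mean $\bar y_t$ and second moment at most $20$. The event $|Y_t|>4\sqrt L$ forces $|\xi_t|>\sqrt{8L}$, which has conditional probability at most $2e^{-L}$ because $\tau\le2$. By Cauchy–Schwarz, the last term has conditional mean at most $\sqrt{40e^{-L}}\le1/T\le L/n$. This proves (6).

Suppose next that $\eta_0=8\sigma\sqrt{L/n}$. Then $\lambda^2\sigma^2\le L/n$. Also $\chi(\lambda y_t)\le\chi(\lambda\varepsilon_to_t)+\lambda|\bar y_t|$, and $\chi(\lambda\varepsilon_to_t)$ has mean zero given $\mathcal G_t^-$ because $\chi$ is odd. Now (5) gives (6).

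By (6), the running product of the factors $(1+\chi(\lambda Y_t))e^{-\lambda|\bar y_t|-L/n}$ is a nonnegative supermartingale. By Markov's inequality at time $T$, with probability at least $1-e^{-L}$,

$$\log W\le\lambda\sum_t|\bar y_t|+2L\le8L\gamma_i/\eta+2L.$$

If $i$ loses, then $\log W\ge4L$, and hence $\eta\le4\gamma_i$.

*Part (b).* For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Together with (5) and $|\chi(x)|\le|x|$, this gives

$$\mathbb E\big[(1+\chi(\lambda Y_t))^{-1}\mid\mathcal G_t\big]\le\exp\big(-\chi(\lambda y_t)+2\lambda^2y_t^2+3\lambda^2\sigma^2\big).$$

The same supermartingale argument shows that, with probability at least $1-e^{-L}$,

$$\log W\ge\sum_t\big(\chi(\lambda y_t)-2\lambda^2y_t^2\big)-3n\lambda^2\sigma^2-L.$$

Work on this event. Suppose that the duel closes and that $\eta$ exceeds the maximum in (b). Then $3n\lambda^2\sigma^2\le L$. Since $w_t\in(\eta,2\eta]$ and $\gamma_j<\eta/8$, we have $7L/n\le\lambda y_t\le17L/n$. As $n\ge240L$, this gives $\lambda y_t\le1/14$. Each of the $n$ summands therefore equals $\lambda y_t(1-2\lambda y_t)\ge6L/n$. Thus $\log W\ge4L$, and $j$ wins. □

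### A.3 PROOF OF THEOREM 1

**Step 1: Budget feasibility.** The determinant identity and the inequality $x\le2\log(1+x)$ on $[0,1]$ give the elliptical potential bounds

$$\sum_{t\text{ screening}}u^c_t(A_t)^2\le2dL,\qquad\sum_{t=1}^Tu^p_t(A_t)^2\le2dL.\tag{7}$$

Each screening round contributes more than $6dL/B$ to the first sum, so there are at most $B/3$ such rounds.

By Lemma 2, design $k$ uses at most $3kL+B/(6J)$ audits. Since $|\mathcal K|\le J$ and $\sum_{k\in\mathcal K}k\le3K$, calibration uses at most $9KL+B/6\le B/3$ audits.

There are at most $3J^2$ pairs and $L$ scales, so duels use at most $3J^2Ln\le B/3$ audits.

**Step 2: The good event.** Apply Lemma 1(a) with $G=dL$ and $x=L$ to the two reward regressions. Since $1+\sqrt{dL+2L}\le\alpha$, for each $j\in\{c,p\}$ we have, with probability at least $1-e^{-L}$,

$$|\phi_t(a)^\top(\widehat\theta^j_t-\theta_j)|\le\alpha u^j_t(a)\qquad\text{for all }t,a.\tag{8}$$

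Let $\mathcal E$ be the intersection of these two events with those of Lemmas 3 and 4. There are at most $T/3$ duels and $2T$ calibrators, so $\Pr(\mathcal E^c)\le4Te^{-L}\le\delta$. Steps 3 and 4 work on $\mathcal E$.

**Step 3: Regret of audited rounds.** By (8), a clean-optimal action $a_t^\star$ belongs to $\mathcal S_t$. Let $U_t=\max_{a\in\mathcal S_t}u^c_t(a)$. By (8) and the definition of $\mathcal S_t$, every $a\in\mathcal S_t$ has clean gap at most

$$2\alpha u^c_t(a_t^\star)+2\alpha u^c_t(a)\le4\alpha U_t.$$

DVC always plays in $\mathcal S_t$. In screening rounds $U_t=u^c_t(A_t)$, and in all other rounds $U_t^2\le6dL/B$. By (7), the sum of $U_t^2$ is at most $8dL$ over audited rounds and at most $8dLT/B$ over all rounds.

Cauchy–Schwarz now bounds the regret of audited rounds by $4\alpha\sqrt{8dLB}\le23dL\sqrt B$. It also bounds the total regret by $23dLT/\sqrt B$, which is the first claim of (i).

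**Step 4: Regret of exploitation rounds.** Fix an exploitation round $t$ and an index $j$, and let $w=[f_{\hat\jmath,t}-f_{j,t}]_t\le2$.

If $w>1/T$, then $w\in(\eta,2\eta]$ for some scale $\eta$. Rule 3 does not apply, so the duel between $\hat\jmath$ and $j$ at that scale is closed. One of the two lost it, and $\ell_{\hat\jmath,t}\le\ell_{j,t}$, so $\ell_{j,t}\ge\eta$. In all cases, therefore, $w\le2\ell_{j,t}+1/T$. The triangle inequality gives

$$[f_{\hat\jmath,t}-b_t]_t\le\gamma_j+2\ell_{j,t}+1/T.\tag{9}$$

Index $0$ is the lower index in each of its duels, so Lemma 4 gives $\ell_{0,t}\le4\zeta$. For $j\ge1$, it gives $\ell_{j,t}\le8\gamma_j+14\sigma\sqrt{L/n}+\eta_0$.

The clean mean of $a$ is $\phi_t(a)^\top\theta_p-b_t(a)$. Comparing $A_t$ with $a_t^\star$ in rule 4 and using (8), we obtain

$$(\phi_t(a_t^\star)-\phi_t)^\top\theta_c\le2\alpha u^p_t(A_t)+2[f_{\hat\jmath,t}-b_t]_t.$$

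By (7), the first terms sum to at most $2\alpha\sqrt{2dLT}\le6dL\sqrt T$. Combining this with (9) and Step 3 proves (4).

**Step 5: Rates.** If $K=0$, then (4) is already the required bound on $\mathcal E$. Otherwise $n\ge B/(18J^2L)$, so $\sqrt{L/n}\le5JL/\sqrt B$ and $\eta_0\le C\kappa$.

Every $1\le k\le K$ has some $k'\in\mathcal K$ with $k\le k'\le2k$, and $\beta_{k'}\le\beta_k$. Inserting Lemma 3 for the ridge calibrator of order $k'$ into (4) gives (2). Using a sparse calibrator of order between $s$ and $2s$ gives the sparse bound.

For (ii), the regret outside $\mathcal E$ contributes at most $\delta T=1$. Bound the minimum in (4) either by $9\zeta$ or by the entry of a fixed ridge calibrator. Then take expectations and use the bound on $\mathbb E\gamma_j$ from Lemma 3.

For (iii), $\eta_0\le40\sigma JL/\sqrt B\le40\,\Gamma(\sigma)$. The sparse rate absorbs $\eta_0$ in the same way, so $\kappa$ is not needed. □

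## B PROOF OF THEOREM 2

### B.1 A BLOCK CONSTRUCTION

We use a signed, budgeted form of the multi-task construction in Lattimore & Szepesvári (2020, Chapter 24). Let $s,q\ge1$ be integers with $sq\le d-1$, and let $0\le\rho\le1/2$. Split the first $sq$ coordinates into $s$ blocks of size $q$.

Let $\mathcal V$ be the set of vectors that have exactly one nonzero entry, equal to $\pm1$, in each block, and vanish outside the blocks. The action set is $\mathcal V$. For $a,v\in\mathcal V$, define

$$\phi(a)=\frac{e_d+a/\sqrt s}{\sqrt2},\qquad\theta_c^v=\frac{e_d}{\sqrt2}+\frac{\rho v}{\sqrt s}.$$

Both vectors have norm at most one. The clean mean is $\frac12+g\langle a,v\rangle\in[0,1]$, where $g=\rho/(s\sqrt2)$.

**Lemma 5.** *Suppose that during the first $H$ rounds, the only observations that depend on $v$ are clean means of played actions plus independent $\mathcal N(0,\omega^2)$ noise. Suppose their expected number is at most $N$, also when one block of $v$ is set to zero. If $\rho\le\frac{\omega s}2\sqrt{q/N}$ or $q\ge4N$, then some $v\in\mathcal V$ has expected regret at least $\rho H/6$.*

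*Proof.* We may assume $\rho>0$. Fix one block, and fix $v$ on the other blocks. Let $P_w$ be the law of the first $H$ rounds when this block of $v$ equals $w$, one of $2q$ values. Let $P_0$ be the law when the block is zero.

Let $N_w$ count the informative observations at actions whose block equals $\pm w$. Only these observations distinguish $P_w$ from $P_0$. The average of $\mathbb E_0N_w$ over $w$ is at most $N/q$.

Under the first condition, the chain rule gives $\mathrm{KL}(P_0\|P_w)=g^2\mathbb E_0N_w/(2\omega^2)$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_0,P_w)$ is at most $\frac g{2\omega}\sqrt{N/q}\le1/4$.

Under the second condition, couple the two processes until the first observation counted by $N_w$. This gives $\mathrm{TV}(P_0,P_w)\le\mathbb E_0N_w$, whose average is again at most $1/4$.

Hence, for uniform $v$ and each $t\le H$, the action $A_t$ agrees with $v$ on this block with probability at most $1/(2q)+1/4\le3/4$. Each wrong block costs at least $g$. The average regret is thus at least $gsH/4\ge\rho H/6$. □

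### B.2 PROOF OF THEOREM 2 (i), (ii) AND (iv)

**Step 1: The cost of learning the proxy.** Let $R^p_t=R^c_t$, with standard Gaussian noise. Then $\theta_b=0$ and $\xi_t\equiv0$, so these instances are admissible in (i) and (ii). Apply Lemma 5 with

$$s=d-1,\quad q=1,\quad \omega=1,\quad N=H=T,\quad \rho=\tfrac12\min\{1,(d-1)/\sqrt T\}.$$

This gives regret at least $c\min\{T,d\sqrt T\}$. The larger of two lower bounds is at least half their sum, so it remains to prove the budget-dependent terms.

From now on, take $\theta_p=e_d/\sqrt2$, $R^p_t\equiv1/2$, and clean noise $\mathcal N(0,\tau^2)$. Then $\theta_b=-\rho v/\sqrt s$ is $s$-sparse, has norm $\rho$, and is supported on the first $sq$ coordinates. Only audits are informative. Steps 2 and 3 use Lemma 5 with $\omega=\tau$, $N=B$ and $H=T$.

**Step 2: Bias profiles.** Let $M$ be the minimum over $k$ in (3). Let $k$ be the smallest index in that range with $\bar\beta_k\le\tau k/\sqrt B$. There are three cases.

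- If $k=0$, then $M=0$ and there is nothing to prove.
- If $k\ge1$, evaluating the objective at $k$ and at $k-1$ gives $M\le2\min\{\tau k/\sqrt B,\ \bar\beta_{k-1}\}$. Take $s=\min\{k,d-1\}\ge k/2$, $q=1$ and $\rho=\frac14\min\{\tau k/\sqrt B,\ \bar\beta_{k-1}\}$. The first condition of Lemma 5 holds. The instances are admissible, because $\beta_l\le\rho\le\bar\beta_l$ for $l<k$ and $\beta_l=0$ for $l\ge k$.
- If no such index exists, then $4B<d$, since $\bar\beta_d=0$. Also $M\le2\bar\beta_{4B}$. Take $s=1$, $q=4B$ and $\rho=\bar\beta_{4B}/2$. The second condition of Lemma 5 holds, and admissibility follows as before.

In the last two cases $\rho\ge M/8$, so the regret is at least $MT/48$. This proves (i).

**Step 3: Sparse bias.** Take $q=\lfloor(d-1)/s\rfloor\ge d/(4s)$ and $\rho=\frac14\min\{1,\tau\sqrt{sd/B}\}$. The first condition of Lemma 5 holds, which proves (ii).

**Step 4: Uniform auditing.** Take noiseless clean rewards, $s=1$, $q=d-1$, $\rho=1/2$ and $H=\min\{T,\lfloor qT/(4B)\rfloor\}$. The expected number of audits in the first $H$ rounds is at most $N=q/4$. Lemma 5 gives regret at least $H/12$, which proves (iv). □

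### B.3 PROOF OF THEOREM 2 (iii)

Use two actions with features $e_1$ and $e_2$. In both instances, action 2 has proxy and clean reward $1/2$, and action 1 has proxy reward $1/2-\Delta$.

Under $\nu_1$, the clean reward of action 1 is always $1/2+\Delta$. Under $\nu_0$, this reward is replaced by zero, independently in each round, with probability $\pi=2\Delta/(1/2+\Delta)\le4\Delta$. Its mean under $\nu_0$ is then $1/2-\Delta$. Both instances satisfy the normalization and have the stated bias and noise.

Couple the two runs until an audit under $\nu_0$ returns zero. There are at most $B$ audits, so the total variation distance between the histories is at most $B\pi\le1/2$. Let $N_1\in[0,T]$ count the plays of action 1. The two expected regrets sum to

$$\Delta\,\mathbb E_{\nu_0}N_1+\Delta\,(T-\mathbb E_{\nu_1}N_1)\ge\Delta T(1-B\pi)\ge\Delta T/2.\qquad\square$$
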